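\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{Asymptotic Evaluation of the Mean Cycle Time\\
in Discrete Event Dynamic Systems\\
With Small Gamma Delays Off the Critical Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We examine max-plus linear systems of arbitrary order whose transition matrix is an irreducible constant matrix with independent random delays added to some entries. The delays are proportional to $1/\mu$ and have gamma distributions with shapes at least one, which includes the exponential case. If no delayed entry lies on a critical cycle, we show that the mean cycle time exceeds the deterministic cycle time by $(C+o(1))\mu^{p-1}e^{-\kappa\mu}$ as $\mu\to\infty$. The critical graph may be disconnected and periodic. The numbers $\kappa$ and $p$ solve two cycle ratio problems, $p$ can be fractional even for exponential delays, and $C>0$ is the growth rate of an explicit system driven by Poisson processes.

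Under these assumptions, we evaluate $C$ when the critical graph is connected and aperiodic, and for all matrices of order two. In the absence of ties, $C$ is explicit up to a factor between $1$ and $10$ that depends only on one integer. Finally, we give a matrix of order three, with one positive constant, two exponential entries and six zeros, whose mean cycle time cannot be expressed through real algebraic operations, exponentials, logarithms and arctangents.
\end{abstract}

\section{Introduction}

Production lines, timetables and communication protocols in which activities wait for one another are often described by recursions that are linear in the max-plus semiring \cite{BCOQ}. With constant activity times, the cycle time of such a system is the largest mean weight of a cycle in its graph. Activities off the maximizing, or critical, cycles have slack and do not affect the answer. Once these activities are subject to unbounded random delays, the slack is occasionally used up, and the system slows down.

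Krivulin \cite{Krivulin} calculated the mean cycle time exactly for several matrices of order two with one exponential entry and three constant entries. When the random entry becomes small, his solutions approach their deterministic limits at quite different exponential rates, and in one of them the leading coefficient is $\pi/4$. We ask what determines these rates and coefficients, and what becomes of them for matrices of arbitrary order.

We answer the question for irreducible matrices with independent gamma delays, of shape at least one, in noncritical entries. The deterministic system consists of several phases that can be held up separately. A rare delay passes a lag from one phase to another, and the long-run loss comes from sequences of such transfers that return to the initial phase. The delays in a sequence may be far apart in time, and so they share the slack of a cycle between them. This leads to a cycle ratio for the exponential rate and to a second ratio for the power of $\mu$. The coefficient is the growth rate of a limit system on the phases, and the number $\pi$ appears when two phases hold each other up in turn.

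We then evaluate the coefficient for three classes of matrices. For one matrix of order three, we also derive a complete asymptotic expansion and find that it diverges. It follows that exact formulas of the kind obtained in \cite{Krivulin} do not exist for all matrices of order three. The proofs are collected in Appendix~\ref{A-SP}.

\section{Preliminary Observations}

\subsection{Motivating Examples}\label{S-ME}

Let $c>0$ be a constant, and let $\alpha_{k}$ be independent exponential random variables (r.v.'s) with parameter $\mu$. Letting $\mu\to\infty$ in the formulas of \cite[Section~4]{Krivulin} for the mean cycle time $\lambda$, we obtain
\begin{align*}
&\begin{pmatrix}\alpha_{k}&0\\0&c\end{pmatrix}:
\quad\lambda-c\sim\frac{e^{-3\mu c}}{\mu},
&
&\begin{pmatrix}c&\alpha_{k}\\0&0\end{pmatrix}:
\quad\lambda-c\sim\frac{e^{-2\mu c}}{\mu},
\\
&\begin{pmatrix}\alpha_{k}&c\\c&c\end{pmatrix}:
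\quad\lambda-c\sim\frac{e^{-\mu c}}{\mu},
&
&\begin{pmatrix}\alpha_{k}&c\\0&0\end{pmatrix}:
\quad\lambda-\frac{c}{2}\sim\frac{\pi}{4}\,\frac{e^{-\mu c/2}}{\mu}.
\end{align*}

With the notation $x^{+}=\max(x,0)$, the first three expressions have the form $\E(\alpha_{k}-d)^{+}$. This is what one expects if each delay holds up the whole system by its excess over a fixed slack $d$. The fourth expression is not of this form.

\subsection{Problem Representation and Preliminary Analysis}\label{S-PR}

Let $A=(a_{ij})$ be a matrix of order $n$ over $\mathbb{R}\cup\{-\infty\}$. Its graph $G$ has an arc $e$ from $j$ to $i$ with weight $a_{e}=a_{ij}$ whenever this entry is finite. We assume that $A$ is irreducible, that is, $G$ is strongly connected.

A nonempty set of arcs is declared random. The transition matrix $A(k)$ has the entries
$$
a_{e}(k)=a_{e}+\xi_{e}(k)/\mu,
$$
where all r.v.'s $\xi_{e}(k)$, $k\in\mathbb{Z}$, are independent. For a random arc, $\xi_{e}(k)$ has the gamma distribution with scale $s_{e}>0$ and shape $m_{e}\geq1$. For the other arcs, $\xi_{e}(k)=0$. Thus an exponential entry with parameter $\mu$ corresponds to $a_{e}=0$ and $s_{e}=m_{e}=1$.

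The state vector and the mean cycle time are defined by
$$
z_{i}(k)=\max_{j}(a_{ij}(k)+z_{j}(k-1)),
\quad
z_{i}(0)=0,
\qquad
\lambda=\lim_{k\to\infty}\frac{1}{k}\E\max_{i}z_{i}(k).
$$
The limit exists by subadditivity. We study it as $\mu\to\infty$ with all other data fixed. Up to a change of the time unit, this is the same as fixing $\mu$ and multiplying the constants by a large factor.

Denote by $\rho$ the maximum cycle mean of $A$. The cycles that attain it form the critical graph, whose nodes, arcs and strongly connected components are called critical. There are numbers $\phi_{i}$ such that the \emph{deficits}
$$
d_{e}=\rho-a_{ij}+\phi_{j}-\phi_{i},
\qquad e=(j\to i),
$$
vanish on the critical arcs and are positive on all other arcs (see \cite{SSB} or Lemma~\ref{L-pot}). The quantity $\Lambda=\mu(\lambda-\rho)$ is then the growth rate of the expected maximum weight of a walk, when the arc $e$ taken between times $k-1$ and $k$ has weight
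\begin{equation}\label{E-arc}
\xi_{e}(k)-\mu d_{e}.
\end{equation}

In particular, $\Lambda$ is nonincreasing in $\mu$. If a random arc is critical, then following a critical cycle through it bounds $\Lambda$ below by a positive constant, and $\lambda-\rho$ is asymptotic to a positive multiple of $1/\mu$. \emph{From now on, we assume that no random arc is critical.}

Consider a critical component, and let $g'$ be its cyclicity, the greatest common divisor of its cycle lengths. Its nodes carry labels $\iota(i)$ modulo $g'$ that increase by one along each critical arc. The \emph{phase} of a critical node $i$ at time $k$ is the pair formed by its component and the residue of $\iota(i)-k$. There are at most $n$ phases, and critical arcs preserve the phase. By the standard theory of periodic graphs, there is a number $t_{0}$ such that any two node--time pairs with the same phase, at least $t_{0}$ apart in time, are joined by a critical walk. We write $g$ for the least common multiple of the cyclicities, so that a time shift by $g$ preserves all phases.

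\subsection{Previous Results}

Exact values of $\lambda$ are known mainly for matrices of order two \cite{Olsder,Resing,JeanMarie,Krivulin}. Special structures of arbitrary order, such as triangular and rank-one matrices, are discussed in \cite{KrivulinQN}. Upper bounds based on branching processes are given in \cite{BK}.

We use one exact solution below. For the matrix with rows $(\zeta_{k},c)$ and $(0,0)$, where the $\zeta_{k}\geq0$ are independent with a continuous distribution function $F$ and finite mean, it is shown in \cite[Appendix~A.2]{Krivulin} that $\lambda$ is the mean of the distribution function
\begin{equation}\label{E-Phi}
\Phi(t)=\frac{F(t)(1-F(c-t))}{1-F(t)F(c-t)}.
\end{equation}
We need this only when $F(t)<1$ for all $t$.

The closest perturbation results are those of Baccelli and Hong \cite{BH}. They expand $\lambda$ in a small probability of replacing one fixed matrix by another, under the main hypothesis that the unperturbed matrix has a unique normalized eigenvector. Gaubert and Hong \cite{GH} prove analyticity in the probabilities for finite sets of matrices with a memory loss property. Formula \eqref{E-one} below is a counterpart of the first-order term of such expansions. With several phases, however, the unperturbed system retains a memory of past delays for all time, and delays interact already in the leading term.

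Finding an exponential rate by optimization on a graph is familiar from the theory of Freidlin and Wentzell \cite{FW}. The further step of finding a coefficient from the optimal subgraph has a model in the work of Akian, Bapat and Gaubert \cite{ABG} on Perron eigenvalues. Particle systems with exponential jump rates, similar to our limit system, appear in \cite{BRT}.

\section{Results for Matrices of Arbitrary Order}

\subsection{Excursions and Cycle Ratios}

An \emph{excursion} is a walk of positive length between critical nodes that has no critical arcs and no critical interior nodes. Every walk between critical nodes splits into critical arcs and excursions.

For an excursion $\omega$, let $d(\omega)$ be the sum of its deficits. If it has random arcs, we call it random, denote by $s(\omega)$ their largest scale, and denote by $m(\omega)$ the sum of the shapes of its arcs of that scale, counted with repetitions. We put $b(\omega)=s(\omega)(m(\omega)-1)$. For a nonrandom excursion, $s(\omega)=b(\omega)=0$.

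For a closed walk $W$ through a critical node, define $d(W)$, $s(W)$ and $b(W)$ by summing over its excursions. Note that $d(W)$ is $\rho$ times the length of $W$ minus its weight in $A$. We put
\begin{equation}\label{E-kp}
\kappa=\min_{W:\,s(W)>0}\frac{d(W)}{s(W)},
\qquad
p=\max_{W:\,d(W)=\kappa s(W)>0}\frac{b(W)}{s(W)}.
\end{equation}
An excursion is \emph{dominant} if it belongs to a closed walk that attains both extrema. In Appendix~\ref{A-pot} we verify that the extrema are attained, that $\kappa>0$, and that there are finitely many dominant excursions. For rational data, $\kappa$ and $p$ can be found in polynomial time.

\subsection{The Limit System}

A \emph{timed} excursion is an excursion together with a starting time. It has an initial phase, a final phase, and a total delay $\xi(\omega)$, which is the sum of the r.v.'s $\xi_{e}(k)$ along it. The \emph{core} of a random timed excursion is the set of pairs $(e,k)$ on it with $e$ random and $s_{e}=s(\omega)$.

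Let $\mathcal{X}$ be a set of representatives, modulo time shifts by multiples of $g$, of the cores of dominant timed excursions. This set is finite. The dominant timed excursions with a given core $\chi$ have common values $s_{\chi}$ and $m_{\chi}$ of $s$ and $m$. For each of them, let $\eta_{\omega}$ be the total delay outside the core, and let $\eta_{\chi}$ be the maximum of these r.v.'s.

For each $\chi\in\mathcal{X}$, take an independent Poisson process of points $(t,u)\in[0,\infty)\times\mathbb{R}$ with intensity
\begin{equation}\label{E-int}
\frac{\kappa^{m_{\chi}-1}}{g\,s_{\chi}\Gamma(m_{\chi})}\,e^{-u/s_{\chi}}\,dt\,du,
\end{equation}
and mark each point with an independent copy of the vector $(\eta_{\omega})$. At time $t$, the point offers a \emph{move} along any one dominant excursion $\omega$ with core $\chi$, from its initial phase to its final phase, with reward $u+\eta_{\omega}$. In addition, each nonrandom dominant timed excursion offers a \emph{free move} from its initial phase to its final phase, available at any time with zero reward.

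A \emph{route} is a finite, possibly empty, sequence of moves at strictly increasing times, each starting in the phase where the previous one ends. Let $R(T)$ be the supremum of the total rewards of routes in $[0,T]$.

\subsection{The Asymptotic Formula}

\begin{theorem}\label{T-main}
Let $A$ be irreducible, let the delays be independent gamma r.v.'s as in Section~\ref{S-PR}, and suppose that no random arc is critical. Then the limit $C=\lim_{T\to\infty}\E R(T)/T$ exists, $0<C<\infty$, and
$$
\lambda-\rho\sim C\mu^{p-1}e^{-\kappa\mu},
\qquad\mu\to\infty.
$$
\end{theorem}

The proof occupies Appendices~\ref{A-pot}--\ref{A-main}.

\section{Results for Particular Classes of Matrices}

The assumptions of Theorem~\ref{T-main} remain in force. In the examples, $c>0$, and Greek letters with subscript $k$ denote independent exponential entries, with parameter $\mu$ unless otherwise stated.

\subsection{Matrices With One Phase}

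If the critical graph is connected and has cyclicity one, there is a single phase. An optimal route collects $(u+\eta_{\chi})^{+}$ at every point, and integration against \eqref{E-int} gives
\begin{equation}\label{E-one}
C=\sum_{\chi\in\mathcal{X}}\frac{s_{\chi}\kappa^{m_{\chi}-1}}{\Gamma(m_{\chi})}\,\E e^{\eta_{\chi}/s_{\chi}}.
\end{equation}

This covers the first three matrices of Section~\ref{S-ME}. Their dominant excursions are $2\to1\to1\to2$, $1\to2\to1$ and $1\to1$, with deficits $3c$, $2c$ and $c$, and $C=1$ in each case. With three random entries, we get
$$
A(k)=\begin{pmatrix}\alpha_{k}&\beta_{k}\\\gamma_{k}&c\end{pmatrix},
\qquad
\lambda-c\sim2c\,e^{-2\mu c}.
$$

\subsection{Matrices With Two Phases}

\begin{theorem}\label{T-two}
Suppose that there are two phases, each point offers just one move, and every move changes the phase. Let $r_{q}(u)$ be the rate per unit time of moves out of phase $q$ with reward greater than $u$, where $r_{q}(u)=\infty$ for $u<0$ if a free move leaves $q$. Then
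\begin{equation}\label{E-two}
C=\int_{-\infty}^{\infty}\frac{du}{1/r_{1}(u)+1/r_{2}(-u)}.
\end{equation}
In particular, if $r_{q}(u)=c_{q}e^{-u/s_{q}}$ and $\theta=s_{1}/(s_{1}+s_{2})$, then
\begin{equation}\label{E-sin}
C=c_{1}^{\theta}c_{2}^{1-\theta}\,\frac{s_{1}s_{2}}{s_{1}+s_{2}}\,\frac{\pi}{\sin\pi\theta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{A-two}. Formulas \eqref{E-one} and \eqref{E-two} settle the case $n=2$. Indeed, with two phases the critical graph consists either of the two loops or of the cycle of length two. In both cases, every excursion is a single arc that changes the phase.

For instance, if $\beta_{k}$ and $\gamma_{k}$ have fixed parameters $\nu$ and $\sigma$, and $c\to\infty$, then
$$
A(k)=\begin{pmatrix}c&\beta_{k}\\\gamma_{k}&c\end{pmatrix},
\qquad
\lambda-c\sim\frac{\pi\,e^{-2c\nu\sigma/(\nu+\sigma)}}{(\nu+\sigma)\sin(\pi\nu/(\nu+\sigma))}.
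$$

A fractional power of $\mu$ occurs at order three:
$$
A(k)=\begin{pmatrix}c&0&\gamma_{k}\\\alpha_{k}&c&0\\0&\beta_{k}&0\end{pmatrix},
\qquad
\lambda-c\sim\frac{\pi}{2}\sqrt{\frac{3c}{2\mu}}\;e^{-3\mu c/2}.
$$
Here the dominant excursions are $1\to2$ and $2\to3\to1$. They share the deficit $3c$, so that $\kappa=3c/2$ and $p=1/2$, and \eqref{E-sin} applies with $c_{1}=1$ and $c_{2}=\kappa$.

\subsection{Matrices Without Ties}

Consider $\ell$ phases arranged in a ring. Suppose that the moves from each phase to the next come from independent Poisson processes with intensity $e^{-u}\,dt\,du$ and have reward $u$. Denote the growth rate of the expected maximum reward by $v_{\ell}$.

\begin{theorem}\label{T-ring}
Suppose that the critical graph is a single cycle, of length $g$, and that just one excursion $\omega$ is dominant. Let $L$ be the length of a closed walk formed by $\omega$ and critical arcs, and put $\ell=g/\gcd(g,L)$. Then
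$$
\lambda-\rho\sim\frac{v_{\ell}}{g}\,\E\left(\frac{\xi(\omega)}{\mu}-d(\omega)\right)^{+}.
$$
Moreover, $v_{1}=1$, $v_{2}=\pi/2$, and $1\leq v_{\ell}\leq10$ for all $\ell$.
\end{theorem}

The proof is in Appendix~\ref{A-ring}. The fourth matrix of Section~\ref{S-ME} has $g=\ell=2$ and $d(\omega)=c/2$, which accounts for the coefficient $v_{2}/2=\pi/4$. We do not know the exact value of $v_{\ell}$ for $\ell\geq3$.

\subsection{A Matrix With No Elementary Solution}

We call a function \emph{real elementary} if it is obtained from its argument and real constants by finitely many arithmetic operations and applications of real algebraic functions and the real functions $\exp$, $\ln$ and $\arctan$. All explicit solutions for exponential entries in \cite{Krivulin} are of this kind.

\begin{theorem}\label{T-non}
Let $\alpha_{k}$ and $\beta_{k}$ be independent exponential r.v.'s with parameter one, and let
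$$
A(k)=\begin{pmatrix}0&c&0\\0&0&\beta_{k}\\\alpha_{k}&0&0\end{pmatrix}.
$$
With $X=1+c/2\to\infty$, we have the asymptotic expansion
\begin{equation}\label{E-exp}
\frac{2e^{c/2}}{X}\left(\lambda-\frac{c}{2}\right)
\sim
\frac{\pi}{2}+\frac{\pi}{2X}-\sum_{j=2}^{\infty}\frac{B_{j}}{X^{j}},
\qquad
B_{j}=\int_{0}^{\infty}\frac{t^{j}\tanh^{j-2}t}{\cosh^{3}t}\,dt.
\end{equation}
The series diverges for every $X$, and $\lambda$ is not a real elementary function of $c$ on any half-line $c>c_{0}$.
\end{theorem}

The proof is in Appendix~\ref{A-non}. The last assertion is deduced from the divergence by a criterion of van den Dries, Macintyre and Marker \cite{DMM}.

\appendix
\section{Solution Procedures}\label{A-SP}

\subsection{Potentials and Dominant Excursions}\label{A-pot}

We begin with a version of the strict visualization scaling of \cite{SSB}.

\begin{lemma}\label{L-pot}
Consider a strongly connected multigraph with finitely many nodes and with arc costs in $\mathbb{R}$, or in $\mathbb{R}^{2}$ ordered lexicographically. Suppose that no closed walk has negative cost, and that the least cost of an arc from $j$ to $i$ is attained whenever such arcs exist. Then there is a potential $\phi$ such that, for every arc $e$ from $j$ to $i$, the reduced cost $\operatorname{cost}(e)+\phi(j)-\phi(i)$ is nonnegative, and it is zero exactly when $e$ lies on a closed walk of zero cost.
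\end{lemma}

\begin{proof}
Let $\delta(l,i)$ be the least cost of a possibly empty walk from $l$ to $i$, and let $\phi(i)$ be its average over $l$. The reduced cost is the average of the nonnegative quantities $\operatorname{cost}(e)+\delta(l,j)-\delta(l,i)$. If it vanishes, the term $l=i$ gives a closed walk of zero cost through $e$. Conversely, the reduced costs along such a walk sum to zero, so each of them vanishes.
\end{proof}

The costs $\rho-a_{e}$ on $G$ give the deficits of Section~\ref{S-PR}. Let $d_{0}>0$ be the least deficit of a noncritical arc. An excursion of length $l$ has deficit at least $ld_{0}$, so only finitely many excursions have deficit below a given bound.

Let $H$ be the multigraph whose nodes are the critical components and whose arcs are the excursions. It is strongly connected. Its closed walks can be completed by critical arcs to closed walks of $G$, so \eqref{E-kp} may be calculated in $H$. A closed walk of $H$ splits into simple cycles. Each simple cycle has $d>0$ and $s\leq n\max_{e}s_{e}$. Hence the minimum in \eqref{E-kp} is positive and is attained on finitely many simple cycles, and every minimizing closed walk splits into these. The maximum is therefore attained as well.

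Give each excursion the cost $(d-\kappa s,\ ps-b)\in\mathbb{R}^{2}$. By \eqref{E-kp}, Lemma~\ref{L-pot} applies to $H$. We obtain a potential $(\psi_{1},\psi_{2})$ and lexicographically nonnegative reduced costs $(h_{1},h_{2})$, which vanish exactly on the dominant excursions. The equality $h_{1}=0$ bounds the deficit, so there are finitely many of them.

We put
$$
\varepsilon=\mu^{p}e^{-\kappa\mu},
\qquad
y(\omega)=\kappa s(\omega)\mu+(b(\omega)-ps(\omega))\ln\mu,
$$
and define the weight of a timed excursion by
\begin{equation}\label{E-w}
w(\omega)=\xi(\omega)-y(\omega)-\mu h_{1}(\omega)-h_{2}(\omega)\ln\mu.
\end{equation}
This equals $\xi(\omega)-\mu d(\omega)$ plus the increment of $\mu\psi_{1}+\psi_{2}\ln\mu$ along $\omega$. The increments telescope along a walk and cancel along a closed walk. A nonrandom dominant excursion has $w(\omega)=0$.

To calculate $\kappa$ and $p$, it suffices to keep the following excursions between each ordered pair of components. Keep a nonrandom one of least deficit. For each random arc $e$, among the excursions through $e$ with $s(\omega)=s_{e}$, keep one of least deficit and, subject to this, of largest $m(\omega)$. These are found by shortest path calculations with lexicographic costs, and they leave $O(n^{4})$ arcs. Then $\kappa$ solves a cycle ratio problem, and $p$ solves a second one on the arcs of the optimal cycles. Both take polynomial time \cite{Megiddo}.

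\subsection{Growth Rate of the Limit System}

Let $R_{q}(T)$ be defined as $R(T)$, but for routes that start and end in phase $q$.

\begin{lemma}\label{L-lim}
The limit $C$ exists, is positive and finite, and satisfies
$$
C=\inf_{T>0}\frac{\E R(T)}{T}=\max_{q}\sup_{T>0}\frac{\E R_{q}(T)}{T}.
$$
\end{lemma}

\begin{proof}
The delays outside a core have scales smaller than $s_{\chi}$, and hence
\begin{equation}\label{E-mom}
\E e^{\theta\eta_{\chi}}<\infty
\quad\text{for some }\theta>1/s_{\chi}.
\end{equation}
The sum of $(u+\eta_{\chi})^{+}$ over the points in $[0,T]$ thus has finite mean, and it bounds $R(T)$. The reward $R$ is subadditive over time intervals, which gives the limit and the first equality. The reward $R_{q}$ is superadditive and increases with the interval. By Kingman's theorem \cite{Kingman}, $R_{q}(T)/T$ converges in mean to $C_{q}=\sup_{T}\E R_{q}(T)/T\leq C$.

Cut a route at its last visit to its initial phase, remove the next move, and repeat. This leaves at most $n$ closed routes in disjoint time intervals and removes fewer than $n$ moves. The largest positive reward of a single move in $[0,T]$ has mean $o(T)$, since it is bounded by a maximum of $\lceil T\rceil$ identically distributed integrable r.v.'s. Fix an integer $J$, and enlarge the intervals so that their ends are multiples of $T/J$. Their total length is at most $T+2nT/J$, and the number of possible intervals does not depend on $T$. Convergence in mean gives
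$$
\E R(T)\leq(1+2n/J)\,T\max_{q}C_{q}+o(T).
$$
Letting $T$ and then $J$ tend to infinity proves the second equality.

Finally, a closed walk of $G$ that attains both extrema in \eqref{E-kp}, traversed $g$ times, returns to its initial phase and has a random excursion. With positive probability, points for its random excursions occur in $[0,1]$ in the required order and with $u>0$. Hence $\E R_{q}(1)>0$ for some $q$.
\end{proof}

\subsection{Probabilities of Large Delays}

Let $\omega$ be a random timed excursion, dominant or not, with core $\chi$. Write $s$, $m$, $y$ for $s(\omega)$, $m(\omega)$, $y(\omega)$. The total delay $\xi(\chi)$ on the core is gamma distributed with scale $s$ and shape $m$, and is independent of all delays outside the core. Since $e^{-y/s}=\varepsilon\mu^{1-m}$, the density $f_{\mu}$ of $\xi(\chi)-y$ satisfies, for $u>-y$,
\begin{equation}\label{E-den}
\frac{f_{\mu}(u)}{\varepsilon}
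=
\left(\frac{y+u}{\mu}\right)^{m-1}\frac{e^{-u/s}}{s^{m}\Gamma(m)}
\longrightarrow
\frac{\kappa^{m-1}}{s\Gamma(m)}\,e^{-u/s}.
\end{equation}
For large $\mu$, the left side is at most a constant times $(1+|u|)^{m-1}e^{-u/s}$. Suppose that $\eta\geq0$ has an exponential moment of order greater than $1/s$, as in \eqref{E-mom}. Then this bound, multiplied by any polynomial in $|u|$ and $\eta$, is integrable over $u+\eta>-K$ with respect to $du$ and the law of $\eta$. We may therefore use dominated convergence in \eqref{E-den} on such sets.

\begin{lemma}\label{L-tail}
Fix $K>0$ and let $\mu\to\infty$.
\begin{enumerate}
\item[(a)] For a dominant timed excursion, the first two moments of $w(\omega)^{+}$ are $O(\varepsilon)$.
\item[(b)] The sum of $\E(w(\omega)+K)^{+}$ over all nondominant excursions with a given starting time is $o(\varepsilon)$.
\item[(c)] For fixed random dominant timed excursions with different cores,
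$\Prob\{w(\omega)>-K,\ w(\omega')>-K\}=o(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{E-den}.

For a nondominant excursion, $\mu h_{1}+h_{2}\ln\mu\to+\infty$. Each term in (b) is thus $o(\varepsilon)$ by dominated convergence, or is eventually zero if the excursion is nonrandom. To treat long excursions, choose $\theta>0$ and $M$ with $\E e^{\theta\xi_{e}(k)}\leq M$ for all arcs, and $D$ with $w(\omega)\leq\xi(\omega)-\mu d(\omega)+D\mu$ for all $\omega$ and all $\mu\geq1$. Since $x^{+}\leq e^{\theta x}/\theta$, the excursions of length at least $l_{0}$ contribute at most
$$
\frac{n}{\theta}\,e^{\theta(K+D\mu)}\sum_{l\geq l_{0}}\left(nMe^{-\theta\mu d_{0}}\right)^{l}.
$$
This is $o(\varepsilon)$ once $\theta(l_{0}d_{0}-D)>\kappa$, which proves (b).

For (c), condition on the event $w(\omega)>-K$. By \eqref{E-den}, its probability is of exact order $\varepsilon$, and the conditional laws of $\xi(\chi)-y(\omega)$ and $\eta_{\omega}$ are tight. The delays off $\omega$ are not affected. The delays on $\chi$ have a common scale, so their proportions of $\xi(\chi)$ are independent of $\xi(\chi)$ and are not affected either. Consequently,
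$$
\xi(\omega')=Z\,y(\omega)+Z',
$$
where $Z'$ is tight, and $Z$ is the proportion of $\xi(\chi)$ that lies on $\omega'$. The law of $Z$ does not depend on $\mu$. There are three cases.

If $\omega'$ does not meet $\chi$, then $Z=0$ and $y(\omega')\to\infty$. If it contains a proper nonempty part of $\chi$, then $Z<1$ almost surely, while $y(\omega')/y(\omega)\to s(\omega')/s(\omega)\geq1$. If it contains all of $\chi$, then either $s(\omega')>s(\omega)$, or the scales agree and $m(\omega')>m(\omega)$ because the cores differ. Either way, $y(\omega')-y(\omega)\to\infty$. In all three cases, $w(\omega')=\xi(\omega')-y(\omega')$ tends to $-\infty$ in conditional probability.
\end{proof}

\subsection{A Matrix of Arbitrary Order}\label{A-main}

We now prove Theorem~\ref{T-main}, which states that $\Lambda/\varepsilon\to C$.

A \emph{chain} is a finite, possibly empty, sequence of timed excursions in which each one starts in the final phase of the previous one, and not before the previous one ends. Its weight is the sum of the weights \eqref{E-w}. Let $U_{N}$ be the supremum of the weights of chains whose excursions all start in $[0,N)$. Let $V_{N,q}$ be the maximum weight of a chain in $[0,N]$ from phase $q$ to phase $q$ that leaves at least $t_{0}$ time units between its excursions and at both ends of the interval. For every multiple $N\geq t_{0}$ of $g$, we have
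\begin{equation}\label{E-sand}
\E V_{N,q}/N\leq\Lambda\leq\E U_{N}/N.
\end{equation}

To get the left inequality, fix a node that has phase $q$ at time $0$. Critical arcs complete each chain admitted in $V_{N,q}$ to a closed walk of length $N$ at this node, with the same weight under \eqref{E-arc}. Such walks in successive time intervals can be concatenated.

To get the right inequality, extend an arbitrary walk by at most $n$ arcs at each end so that it joins critical nodes. Its excursions then form a chain. Since the delays are nonnegative, the weight of the original walk exceeds that of the chain by at most a constant independent of the length. Splitting chains by starting times shows that $\E U_{N}$ is subadditive in $N$, and the inequality follows.

Fix $T,K>0$, and let $N$ be a multiple of $g$ such that $N\varepsilon\to T$. Consider the shifts of the cores $\chi\in\mathcal{X}$ by $jg$ for $0\leq j<N/g$. Assign to each the time $jgT/N$, the coordinate $u=\xi(\chi)-y$ and the vector $(\eta_{\omega})$, calculated from the shifted delays. Call a core \emph{active} if $u+\eta_{\chi}>-K$, that is, if one of its dominant excursions has weight greater than $-K$.

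We use the following form of the Chen--Stein theorem \cite[Theorem~2]{AGG}. Let each indicator $I_{a}$ in a finite family be independent of the collection of those outside a neighborhood of $a$. Then the family is within $4(\Sigma_{1}+\Sigma_{2})$ in total variation of independent Poisson r.v.'s with the same means. Here $\Sigma_{1}$ is the sum of $\E I_{a}\,\E I_{a'}$ over neighbors, including $a'=a$, and $\Sigma_{2}$ is the sum of $\E I_{a}I_{a'}$ over distinct neighbors.

Apply this to the indicators that a core is active and has $(u,(\eta_{\omega}))$ in a given cell of a finite partition. The neighborhoods have bounded size, and the indicators for one core are mutually exclusive. Hence $\Sigma_{1}=O(N\varepsilon^{2})$, and $\Sigma_{2}=o(N\varepsilon)$ by Lemma~\ref{L-tail}(c). Together with \eqref{E-den}, this shows that the active cores converge in distribution, as a finite marked point process, to the points of the limit system with $t\leq T$ and $u+\eta_{\chi}>-K$. The same estimates show that, for any fixed $t_{1}$, with probability tending to one no active core is within $t_{1}$ time units of another one or of the times $0$ and $N$.

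Let $U_{N}^{K}$ and $V_{N,q}^{K}$ be defined as $U_{N}$ and $V_{N,q}$, but using only dominant excursions that are nonrandom or have active cores. Let $R^{K}$ and $R_{q}^{K}$ be defined using only free moves and points with $u+\eta_{\chi}>-K$.

A chain contains at most one excursion with a given core, because its excursions do not overlap. Conversely, any succession of free moves can be shortened to at most $n$ moves. If $t_{1}$ is a large enough constant, these fit into a gap between active cores with the required pauses. On the above event, $U_{N}^{K}$ and $V_{N,q}^{K}$ are therefore the optimal route rewards for the configuration of active cores. These rewards are continuous at finite configurations with distinct times. Thus
\begin{equation}\label{E-conv}
U_{N}^{K}\to R^{K}(T),
\qquad
V_{N,q}^{K}\to R_{q}^{K}(T)
\qquad\text{in distribution}.
\end{equation}

By \eqref{E-sand}, \eqref{E-conv} and Fatou's lemma, $\liminf\Lambda/\varepsilon\geq\E R_{q}^{K}(T)/T$. As $K\to\infty$, the reward $R_{q}^{K}(T)$ increases to $R_{q}(T)$. Lemma~\ref{L-lim} now gives $\liminf\Lambda/\varepsilon\geq C$.

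For the opposite bound, sum over excursions starting in $[0,N)$ to define
$$
S_{N}=\sum_{\omega\text{ dominant}}w(\omega)^{+},
\qquad
Q_{N}=\sum_{\omega\text{ nondominant}}(w(\omega)+K)^{+}.
$$
Lemma~\ref{L-tail}(b) gives $\E Q_{N}\to0$. Each term of $S_{N}$ is independent of all but a bounded number of the others. By Lemma~\ref{L-tail}(a), $\E S_{N}^{2}\leq M_{T}$ for large $\mu$, where $M_{T}$ does not depend on $K$. Since $0\leq U_{N}^{K}\leq S_{N}$, uniform integrability yields $\E U_{N}^{K}\to\E R^{K}(T)\leq\E R(T)$.

A chain that is not admitted in $U_{N}^{K}$ contains either a nondominant excursion or a dominant one of weight at most $-K$. Its weight is then at most $S_{N}+Q_{N}-K$. Hence
$$
U_{N}\leq U_{N}^{K}+(S_{N}-K)^{+}+Q_{N},
\qquad
\limsup_{\mu\to\infty}\E U_{N}\leq\E R(T)+M_{T}/K.
$$
We let $K\to\infty$ and use \eqref{E-sand} to get $\limsup\Lambda/\varepsilon\leq\E R(T)/T$. Taking the infimum over $T$ completes the proof of Theorem~\ref{T-main}.
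\qed

\subsection{A Matrix With Two Phases}\label{A-two}

The argument is a continuous-time form of the level-by-level recursion that leads to \eqref{E-Phi} in \cite{Krivulin}. We first truncate the system: discard the moves with reward at most $-K$, and allow free moves only at the points of independent Poisson streams of rate $K$. For the moment, $r_{1}$ and $r_{2}$ denote the truncated rates, which are bounded.

Let $x_{q}(t)$ be the best reward of a route in $[0,t]$ ending in phase $q$, and put $Y=x_{2}-x_{1}$, so that $Y(0)=0$. A move with reward $w$ replaces $Y$ by $\max(Y,w)$ if it leaves phase~1, and by $\min(Y,-w)$ if it leaves phase~2. Thus $x_{2}(T)$ and $x_{1}(T)$ are the total upward and downward variations of $Y$. They equal the integrals over $u$ of the numbers of upward and downward crossings of the level $u$.

For almost every $u$, the indicator of $Y>u$ is a two-state Markov chain that jumps up at rate $r_{1}(u)$ and down at rate $r_{2}(-u)$. The two numbers of crossings differ by at most one, and their means, divided by $T$, converge to the integrand in \eqref{E-two}. The larger of the two has mean at most $Tr_{1}(u)$ if $u>0$, and at most $Tr_{2}(-u)$ if $u<0$. Dominated convergence proves \eqref{E-two} for the truncated system.

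Now let $K\to\infty$, with the streams coupled so that they increase. The best rewards of closed routes increase to $R_{q}(T)$, so the growth rates increase to $C$ by superadditivity and Lemma~\ref{L-lim}. The integrals converge by monotone convergence. This proves \eqref{E-two}.

Formula \eqref{E-sin} follows by an affine change of variable from
\begin{equation}\label{E-euler}
\int_{-\infty}^{\infty}\frac{e^{\theta u}}{1+e^{u}}\,du=\frac{\pi}{\sin\pi\theta},
\qquad0<\theta<1.
\end{equation}
Theorem~\ref{T-two} is proved.
\qed

\subsection{A Matrix Without Ties}\label{A-ring}

Under the conditions of Theorem~\ref{T-ring}, write $s=s(\omega)$ and $m=m(\omega)$. We have $\kappa=d(\omega)/s$, $p=m-1$ and $y(\omega)=\mu d(\omega)$. The phases are the residues modulo $g$. The $g$ time shifts of $\omega$ have different cores and lead from $q$ to $q-L$, one for each phase $q$. Hence the limit system consists of disjoint rings of length $\ell$.

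The rewards $u+\eta_{\omega}$ offered at a phase form a Poisson process with intensity $(r/s)e^{-u/s}\,dt\,du$, where
$$
r=\frac{\kappa^{m-1}}{g\,\Gamma(m)}\,\E e^{\eta_{\omega}/s}.
$$
Rescaling time and reward, and using Lemma~\ref{L-lim}, gives $C=rsv_{\ell}$. On the other hand, \eqref{E-den} gives $\E(\xi(\omega)-\mu d(\omega))^{+}\sim grs\varepsilon$. The asymptotic formula now follows from Theorem~\ref{T-main}.

In a ring, the route that takes every available move with positive reward moves at rate one and gains one per move on average. Thus $v_{\ell}\geq1$, with equality for $\ell=1$. Formula \eqref{E-sin} gives $v_{2}=\pi/2$.

For the upper bound we use a first-moment estimate, in the spirit of \cite{BK}. Consider a route with points $(t_{j},u_{j})$, $j=1,\ldots,k$. Call it \emph{reduced} if each point is the highest one of its process since the previous move, or since time $0$ for the first move. By replacing the points one after another, any route can be made reduced without decreasing its reward or increasing its times.

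A point at height $u$ has no higher point in the preceding $t$ time units with probability $\exp(-te^{-u})$. By the multivariate Mecke formula for Poisson processes, the sum of $\exp(\theta\sum_{j}u_{j}-\tau t_{k})$ over reduced routes with $k$ moves from a given phase therefore has mean $I^{k}$, where
$$
I=\int_{-\infty}^{\infty}\int_{0}^{\infty}e^{\theta u-\tau t}\,e^{-u}\exp(-te^{-u})\,dt\,du
=\frac{\pi\tau^{-\theta}}{\sin\pi\theta}
$$
by \eqref{E-euler}. With $\theta=3/4$ and $\tau=15/2$, we have $I^{4}=4\pi^{4}/(15/2)^{3}<1$. Hence $\E e^{\theta R(T)}\leq\ell e^{\tau T}/(1-I)$, and Jensen's inequality gives $v_{\ell}\leq\tau/\theta=10$.
\qed

\subsection{A Matrix With No Elementary Solution}\label{A-non}

We turn to Theorem~\ref{T-non} and put $x=c/2$. The critical graph is the cycle $1\to2\to1$, with $\rho=x$. The phase of node $j\in\{1,2\}$ at time $t$ is the parity of $t+j$. An excursion of length $l$ has deficit $(l-1)x$ if it leads from 1 to 2, deficit $(l+1)x$ if it leads from 2 to 1, and deficit $lx$ otherwise. There are at most four excursions of each length, and each has at most two random arcs. With the weights $\xi(\omega)-d(\omega)$, they fall into four groups:
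\begin{enumerate}
\item[(i)] the excursion $1\to3\to2$, which changes the phase and, when started at time $k-1$, has weight $\zeta_{k}-x$, where $\zeta_{k}=\alpha_{k}+\beta_{k+1}$;
\item[(ii)] the loops at 1 and 2, which change the phase and have weight $-x$;
\item[(iii)] the other excursions that change the phase, which have deficit at least $3x$;
\item[(iv)] the excursions that preserve the phase, which have deficit at least $2x$.
\end{enumerate}
The r.v.'s $\zeta_{k}$ are independent, and $\bar{F}(t)=\Prob\{\zeta_{k}>t\}=(1+t)e^{-t}$ for $t\geq0$.

Call a set of integers \emph{alternating} if the differences of its consecutive elements are odd. Let $\Lambda_{0}$ be the growth rate in $N$ of the expected maximum of $\sum_{k\in S}(\zeta_{k}-x)$ over alternating sets $S\subset\{1,\ldots,N\}$. We claim that
\begin{equation}\label{E-comp}
\lambda-x=\Lambda_{0}+O(x^{3}e^{-2x}).
\end{equation}

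For the upper bound, take a walk between critical nodes. Assign the index $t+j$ to each of its phase-changing excursions, where $j$ and $t$ are the starting node and time. The indices do not decrease and alternate in parity, so they are distinct and form an alternating set. Since $\zeta_{k}\geq0$, an excursion with index $k$ has weight at most $\zeta_{k}-x$ in groups (i) and (ii), and at most $\zeta_{k}-x+(\xi(\omega)-d(\omega)+x)^{+}$ in group (iii). An excursion in group (iv) has weight at most $(\xi(\omega)-d(\omega))^{+}$. The means of these positive parts sum to $O(xe^{-2x})$ for each starting time.

For the lower bound, take an alternating set, and delete pairs of adjacent integers until none are left. The set remains alternating and now has differences at least three. It is therefore realized by excursions of group (i) joined by critical arcs. The loss is at most $\sum_{k}(\zeta_{k}+\zeta_{k+1}-2x)^{+}$, and each term has mean $O(x^{3}e^{-2x})$. This proves \eqref{E-comp}.

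In the system with rows $(\zeta_{k},c)$ and $(0,0)$, the first state variable satisfies $z_{1}(k)=\max(z_{1}(k-1)+\zeta_{k},\,z_{1}(k-2)+2x)$. So $z_{1}(N)-Nx$ is the above maximum over alternating sets, up to boundary terms of mean $o(N)$. It follows that $x+\Lambda_{0}$ is the mean of \eqref{E-Phi}, and hence
$$
\Lambda_{0}
=\int_{0}^{\infty}(1-\Phi(x+t)-\Phi(x-t))\,dt
=\int_{0}^{\infty}\frac{dt}{1/\bar{F}(x+t)+1/\bar{F}(x-t)-1}.
$$

The integrand is at most $\bar{F}(x+t)$, so the range $t>x/2$ contributes $O(xe^{-3x/2})$. Omitting the term $-1$ causes a relative error $O(xe^{-x})$. With $X=x+1$, substitution of $\bar{F}$ and \eqref{E-comp} give
$$
\frac{2e^{x}}{X}(\lambda-x)
=
\int_{0}^{x/2}\frac{1-t^{2}/X^{2}}{1-(t/X)\tanh t}\,\frac{dt}{\cosh t}+O(e^{-x/2}).
$$
We now use the identity
$$
\frac{1-t^{2}/X^{2}}{1-(t/X)\tanh t}
=
1+\frac{t\tanh t}{X}-\frac{t^{2}}{X^{2}\cosh^{2}t}\sum_{i=0}^{\infty}\left(\frac{t\tanh t}{X}\right)^{i}.
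$$
On the range of integration, the ratio of the geometric series is at most $1/2$, so each remainder is at most twice its first term. For any fixed term, extending the integral to infinity causes an exponentially small error. The integrals of $1/\cosh t$ and of $t\tanh t/\cosh t$ over $(0,\infty)$ both equal $\pi/2$. This proves \eqref{E-exp}.

Integration over $[j,j+1]$ alone shows that
$$
B_{j}\geq j^{j}(\tanh1)^{j-2}e^{-3(j+1)}.
$$
Thus $B_{j}^{1/j}\to\infty$, and the series diverges for every $X$.

Finally, let $\mathbb{R}_{\mathrm{an},\exp}$ be the real field expanded by the exponential function and the restricted analytic functions. It is proved in \cite[Section~5]{DMM} that if a function definable in this structure has an asymptotic expansion $\sum_{j\geq0}c_{j}X^{-j}$ as $X\to+\infty$, then the power series with coefficients $c_{j}$ has a positive radius of convergence. Every real elementary function is definable in $\mathbb{R}_{\mathrm{an},\exp}$. For the arctangent, this follows from its restriction to $[-1,1]$ and the identity $\arctan t+\arctan(1/t)=\pm\pi/2$. If $\lambda$ were real elementary on a half-line, the left side of \eqref{E-exp} would be a definable function of $X$ with a divergent expansion, which is impossible.
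\qed

\end{document}
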